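\documentclass[12pt]{article}
\usepackage{a4wide}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\Conflict}{\textsc{Conflict}}
\newcommand{\Deadlock}{\textsc{Deadlock}}
\newcommand{\NP}{\textsf{NP}}
\newcommand{\PSPACE}{\textsf{PSPACE}}
\newcommand{\EXPTIME}{\textsf{EXPTIME}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Sm}{\mathcal{S}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Self-Correction in Gossip Can Take\\ Exponentially Many Identical Calls}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In self-correcting gossip an agent discards a value of a secret once she knows it to be wrong. We study the cost of this rule for synchronous calls on a complete network, with two-valued secrets and at most $f$ transmission errors. For $f=1$ and every $k\geq 3$ we give a sequence of $O(k)$ calls among $O(k)$ agents that leaves two agents with identical holdings and one conflict. If these two keep calling each other, nothing changes for at least $2^k-6$ calls, but after $2^k$ calls both have corrected the error. Deciding whether two agents with identical holdings and $f$ conflicts never get out of this situation by calling each other is \PSPACE-complete for $f=1$ and \EXPTIME-complete for each fixed $f\geq2$. Merely deciding whether an agent has $f$ conflicts after a given call sequence is \NP-hard for $f=1$ and \PSPACE-complete for each fixed $f\geq 2$.
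\end{abstract}

\section{Introduction}

In a \emph{gossip protocol} \cite{tijdeman,aw,logic} each of $n$ agents starts with a secret, and two agents who call each other pass on all they have collected. Cignarale, van Ditmarsch, Felber, Gattinger, Rincon Galeana and Sundararajan \cite{source} allow a secret to be corrupted in transmission. An agent may then hold both values of a secret, which is called a \emph{conflict}. She \emph{self-corrects} by dropping a value as soon as she knows that it is wrong. Holdings and knowledge thus depend on each other. It is shown in \cite{source} that for synchronous calls and one error this recursion is well-founded, and that fair scheduling eventually gives everybody the correct values. No complexity bounds are given there.

Without errors, the outcome of a call sequence is found by taking unions, and an immediately repeated call can be deleted without changing any holding. Bounds on the number of non-redundant calls underlie the decidability and axiomatization results of \cite{aw,logic}. In \cite[Section 4.1]{source} a cubic bound of this kind is expected to survive one error, as a step towards an asynchronous semantics. It is natural to hope, already for the synchronous semantics, that well-foundedness can be improved to an efficient algorithm and to a polynomial bound on the calls that matter.

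In this work we show that the second improvement is impossible, and that the first is impossible unless $\textsf{P}=\NP$. Calls are synchronous, the network is complete, secrets have two values, and there are at most $f$ errors. The case $f=1$ is the setting of \cite{source}, and $f\geq2$ is one of the extensions proposed there.
\begin{itemize}
\item With one error, $O(k)$ agents and $O(k)$ preparatory calls, two agents can be made to exchange the same message about $2^k$ times before that message makes them self-correct (Theorem~\ref{thm.delay}). The exponent is optimal up to a logarithmic factor for a preparation of this size.
\item For two agents with identical holdings and $f$ conflicts, deciding whether calling each other leaves them so forever is \PSPACE-complete for $f=1$ and \EXPTIME-complete for fixed $f\geq2$. Deciding whether an agent has $f$ conflicts after a given call sequence is \NP-hard for $f=1$ and \PSPACE-complete for fixed $f\geq2$ (Theorem~\ref{thm.complexity}).
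\end{itemize}
Both results follow from a simulation theorem: repeated calls between two agents can play out any two-person ignorance puzzle that is given by a Boolean circuit (Theorem~\ref{thm.simulation}).

That a repeated statement of ignorance can be informative is familiar from the consecutive numbers puzzle \cite{littlewood,conway} and from the dialogues of Geanakoplos and Polemarchakis \cite{gp}. There the modeller chooses the possible worlds. Here every call sequence is possible, and the difficulty is to make two agents deduce a prescribed model, to every depth, from the secrets they receive. For error-free gossip, Apt, Kopczy\'nski and Wojtczak \cite{akw} show that implementability of epistemic protocols is $\textsf{P}^{\NP}_{\parallel}$-complete, and Fenner, Johnson and Kambites \cite{fjk} show that reachability of a secret distribution is \NP-complete. In our problem \Conflict, by contrast, the call sequence is given and no epistemic formula is asked about. The rule of \cite{source} is a knowledge-based program in the sense of \cite{fhmv}, and our bounds concern this one fixed program. Our way of counting calls is related to the reduction from vertex cover to ensemble computation in \cite{gj}.

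\section{Gossip with a bounded number of transmission errors}

\subsection{Structures and semantics}

\paragraph*{Secrets and calls}
Each agent $d$ has a secret, also written $d$, whose initial and \emph{correct} value is $0$ or $1$. A \emph{holding} is a set of pairs $(d,v)$ with $v\in\{0,1\}$. It has a \emph{conflict} for $d$ if it contains $(d,0)$ and $(d,1)$. In a call $ab$ each of the two agents sends her current holding to the other. A \emph{transmission error for $d$} swaps the two values of $d$ in one message. Fix $f\geq1$. A \emph{gossip state} $\rho$ consists of initial values for all secrets and a finite call sequence with at most $f$ errors. We write $\rho.(ab)^t$ for its extension by $t$ correct calls $ab$.

\begin{definition}[View, knowledge and holding]\label{def.semantics}
The \emph{view} of agent $c$ lists her own initial value and, for each step, a blank if she is not involved, and otherwise the caller, the callee and the message as she received it. We write $\rho\sim_c\rho'$ if her views in $\rho$ and $\rho'$ are equal. She \emph{knows} $d$ in $\rho$ if $d$ has the same initial value in all $\rho'\sim_c\rho$. Her \emph{holding} consists of her own initial value and all values she has received, minus the incorrect values of the secrets she knows.
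\end{definition}

Views after $t+1$ steps depend only on holdings after at most $t$ steps, so this is a definition by induction on length. For $f=1$ it is the semantics of \cite[Definitions 4--6]{source}.\footnote{We read the set $**$ of \cite[Definition 4]{source} as it is explained after that definition and used in Example 15 there: it consists of the values known to be incorrect after the call. Taken literally, the formal clause would have the agent assume that the latest message is correct, which disagrees with that example.} The view determines the holding, knowledge of a secret persists, and a correct value is never discarded.

\paragraph*{Decision problems}
A state is \emph{tied} for $a,b$ if these agents have the same holding and it has $f$ conflicts. We consider two problems.
\begin{itemize}
\item $\Conflict_f$: given $\rho$ and $a$, does $a$ have $f$ conflicts in $\rho$?
\item $\Deadlock_f$: given $\rho$, $a$ and $b$, is $\rho.(ab)^t$ tied for $a,b$ for all $t\geq0$?
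\end{itemize}

\subsection{Semantic results}

The first lemma adapts \cite[Lemma 12]{source} to any $f$.

\begin{lemma}\label{lem.names}
Let $\rho$ contain at most one error for $d$. An agent other than $d$ who has not received the correct value of $d$ does not know $d$.
\end{lemma}
\begin{proof}
Obtain $\rho'$ by changing the initial value of $d$ and removing the error for $d$, if any. Swapping the values of $d$ everywhere is a symmetry of Definition~\ref{def.semantics}, so before that error $\rho'$ is the mirror image of $\rho$. Call an agent \emph{deprived} as long as she does not hold the correct value of $d$ in $\rho$. We show by induction that deprived agents have the same view in $\rho$ and $\rho'$.

Let $c$ be deprived after a call with $c'$. Suppose $c'$ was deprived before the call. Then she sends the same holding in both states. If the error for $d$ is in this message it has no effect, as no incorrect value of $d$ exists yet. Suppose instead that $c'$ was not deprived. Then the error is in her message. Her holding in $\rho'$ is therefore the mirror image of that in $\rho$, and again $c$ receives the same message.
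\end{proof}

The \emph{names} of a holding or message are the secrets of which it contains a value. By Lemma~\ref{lem.names}, if no secret suffers two errors then nobody discards her only value of a secret. Names then spread as in ordinary gossip: after a call both agents have the union of their names. We call this union the \emph{result} of the call.

We continue with the upper bounds.

\begin{proposition}\label{prop.upper}
Let $f$ be fixed.
\begin{enumerate}
\item Holdings can be computed in polynomial space.
\item Let $\rho$ have $n$ agents and $N$ calls and be tied for $a,b$. If repeating $ab$ ever changes a holding, it does so within $2^n n^{2N}(2nN+1)^f$ calls.
\item $\Deadlock_f$ is in \EXPTIME, and $\Deadlock_1$ is in \PSPACE.
\end{enumerate}
\end{proposition}
\begin{proof}
(1.) Enumerate the states of the given length and compare views, computing earlier holdings recursively. The recursion depth is the length of the sequence.

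(2.) Let $H$ be the common holding. Let $\Omega_t$ be the set of states $\rho'$ of length $N$ such that $a$ and $b$ hold $H$ in $\rho'.(ab)^{j}$ for all $j\leq t$. Whenever someone holds $H$, all $f$ errors have occurred, one for each conflict. Hence, for $\rho'\in\Omega_t$ and $c\in\{a,b\}$, the states that $c$ cannot distinguish from $\rho'.(ab)^{t+1}$ are the states $\rho''.(ab)^{t+1}$ with $\rho''\in\Omega_t$ and $\rho''\sim_c\rho'$. It follows that $\rho'\in\Omega_t$ is in $\Omega_{t+1}$ iff, for both agents $c$ and each conflict $d$ of $H$, some $\rho''\in\Omega_t$ with $\rho''\sim_c\rho'$ gives $d$ the other initial value. So the sets $\Omega_t$ decrease, and are constant after at most $|\Omega_0|$ steps. The stated number bounds the number of states of length $N$.

(3.) The sets $\Omega_t$ can be computed in exponential time. For $f=1$, consider walks in $\Omega_0$ whose steps change the initial value of the conflicting secret and preserve alternately the view of $a$ and that of $b$. The state $\rho$ is in all $\Omega_t$ iff it starts an infinite walk beginning with $a$ and one beginning with $b$. Indeed, such walks can be found within $\bigcap_t\Omega_t$, and conversely the states on two such walks are never removed. By item 1 this can be tested in nondeterministic polynomial space, and so in \PSPACE\ \cite{savitch}.
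\end{proof}

\subsection{Puzzles}

\begin{definition}[Puzzle]
A \emph{puzzle} is a set $R\subseteq\{0,1\}^f\times\{0,1\}^k\times\{0,1\}^k$, where $k\geq2$. Let $R_0=R$. A triple $(v,\alpha,\beta)\in R_t$ is in $R_{t+1}$ iff for every $i\leq f$ there are $(v',\alpha,\beta')\in R_t$ and $(v'',\alpha'',\beta)\in R_t$ with $v'_i\neq v_i$ and $v''_i\neq v_i$.
\end{definition}

Think of $a$ seeing $\alpha$ and $b$ seeing $\beta$. Then $R_t$ is what remains after $t$ announcements that neither knows any bit of $v$.

\begin{example}[Consecutive numbers]\label{ex.numbers}
Let $f=1$ and read $\alpha,\beta$ as numbers below $2^k$. Let $R$ consist of the triples $(0,j,j)$ and $(1,j+1,j)$. It has a circuit of size $O(k)$. Its $2^{k+1}-1$ triples form a path
\[ (0,0,0),\ (1,1,0),\ (0,1,1),\ (1,2,1),\ \dots,\ (0,2^k-1,2^k-1) \]
in which neighbours share alternately $\beta$ and $\alpha$. Each announcement removes both ends. The middle triple is therefore in $R_{2^k-1}$ and not in $R_{2^k}$.
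\end{example}

\section{Simulating a puzzle by calls}

\begin{theorem}[Simulation]\label{thm.simulation}
Fix $f\geq1$. Let $R$ be a puzzle decided by a Boolean circuit of size $m$, inputs included. From the circuit and any $e\in R$ one can compute in polynomial time a gossip state $\rho_e$ with $O(m)$ agents and $O(m)$ calls, and agents $a,b,s_1,\dots,s_f$, with the following properties. There is one error for each $s_i$. Agents $a$ and $b$ have all names and have received both values of each $s_i$. Moreover, for all $t\geq0$:
\begin{enumerate}
\item if $e\in R_{t+4f+1}$, then $\rho_e.(ab)^t$ is tied for $a,b$;
\item if $\rho_e.(ab)^t$ is tied for $a,b$, then $e\in R_{t+1}$;
\item if $a$ or $b$ knows $s_i$ in $\rho_e.(ab)^t$, then both know it in $\rho_e.(ab)^{t+1}$.
\end{enumerate}
\end{theorem}

The agents other than $a$ and $b$ are \emph{helpers}. In a \emph{hidden phase} they assemble certain target sets of names in as few calls as possible. In an \emph{observation phase} $a$ and $b$ inspect the targets. Because of the clock, any other explanation of what they see must be equally economical, and we arrange that economical explanations encode satisfying assignments of a formula for $R$. Each $s_i$ reaches two targets with value $0$ and two with value $1$. The two incorrect copies must branch off after the single error for $s_i$, and this will tie the value of $s_i$ to the assignment.

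\subsection{The construction}

\paragraph*{The formula}
The usual translation of circuits \cite{tseitin} gives a CNF of size $O(m)$ whose satisfying assignments project onto $R$. Its variables are $x_1,\dots,x_f$ for $v$, the \emph{$a$-variables} for $\alpha$, the \emph{$b$-variables} for $\beta$, and auxiliary variables. We may assume that no clause mentions a variable twice. Take two new variables $z,z'$. Add $\neg z$ to each unit clause, and add two copies of the clause $\ell\vee z$ for every literal $\ell$ whose variable is not $z$. Call the resulting clauses \emph{ordinary}. They force $z$ to be true, their satisfying assignments still project onto $R$, and each $e\in R$ extends in polynomial time to a satisfying assignment with $z'$ true. We also use the \emph{special} clauses
\[ C_{i,0}=x_i\vee\neg z \qquad\text{and}\qquad C_{i,1}=\neg x_i\vee\neg z \qquad (1\leq i\leq f). \]
If $z$ is true, $C_{i,w}$ says that $x_i\neq w$. Every clause now has at least two literals, and every literal occurs at least twice.

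\paragraph*{The helpers}
The \emph{core helpers} are the following.
\begin{itemize}
\item A \emph{pair} of agents for each occurrence of a literal in a clause, ordinary or special. For each $i\leq f$ there is an extra pair $\pi_i$, which counts as an occurrence of $z'$ in no clause. Let $P_\ell$ and $P_C$ be the unions of the pairs of literal $\ell$ and of clause $C$.
\item An agent $u_\ell$ for each literal.
\item A \emph{key} $y_x$ for each variable and a key $y_C$ for each clause. The keys of $a$-variables are \emph{$a$-keys}, and similarly for $b$.
\item Agents $s_i,s'_i$ for $i\leq f$, and agents $g_1,\dots,g_{2f}$.
\end{itemize}
Let $U$ consist of all keys and all members of pairs. The following sets are \emph{blocks}. We order them as listed, with $G_{i,0}$ before $G_{i,1}$.
\[\begin{array}{ll}
\text{block} & \text{parts}\\ \hline
\text{each pair} & \text{its two singletons}\\
L_\ell=\{u_\ell\}\cup P_\ell & \{u_\ell\},\ \text{the pairs of }\ell\\
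V_x=\{y_x\}\cup P_x\cup P_{\neg x} & \{y_x\},\ P_x,\ P_{\neg x}\\
M_C=\{y_C\}\cup P_C\quad(C\text{ ordinary}) & \{y_C\},\ \text{the pairs of }C\\
J_i=\{s_i,s'_i\}\cup\pi_i & \{s_i\},\ \{s'_i\},\ \pi_i\\
D_{i,w}=J_i\cup\{y_C\}\cup P_C\quad(C=C_{i,w}) & J_i,\ \{y_C\},\ \text{the two pairs of }C\\
F=U\cup\{g_1,\dots,g_{2f}\} & \\
G_{i,w}=U\cup\{g_1,\dots,g_{2i-2+w}\}\cup\{s_i,s'_i\} &
\end{array}\]
If a block has parts, then every earlier block meets at most one of them. Every block before $F$ contains at most one key and no $g_j$.

The \emph{cost} of a block with parts is their number minus one. The cost of $F$ is the number of keys plus $2f-1$, and the cost of $G_{i,w}$ is $1$. Let $h$ be the sum of all costs.

The \emph{targets} are all blocks except the pairs and the $J_i$. Each target has two \emph{probes}, and each probe consists of two further helpers $r,r'$, called \emph{couriers}.

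\paragraph*{The hidden phase}
Let $e=(v,\alpha,\beta)\in R$, and extend it to a satisfying assignment with $z'$ true. In $\rho_e$ secret $s_i$ has initial value $v_i$, and all other secrets have value $1$. The helpers make the following calls.
\begin{enumerate}
\item The two agents of each pair call each other. One of them becomes its \emph{literal agent} and the other its \emph{clause agent}. Let $o_i$ be the clause agent of $\pi_i$.
\item For each $\ell$, one literal agent of $\ell$ calls all the others. She and her last partner now have $P_\ell$. One of the two calls $u_\ell$, making $L_\ell$. The other is kept for the next step.
\item For each $x$, key $y_x$ calls the agent kept for the true literal of $x$. That agent then calls the one kept for the false literal, making $V_x$.
\item For each ordinary $C$, choose the pair of a true literal. Key $y_C$ calls the clause agents of the other pairs. Her last partner calls the clause agent of the chosen pair, making $M_C$.
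\item For each $i$, agent $s_i$ calls $s'_i$, and $s'_i$ calls $o_i$. The message to $o_i$ has an error for $s_i$. Now $s'_i$ has $J_i$ with the correct value, and $o_i$ has $J_i$ with the incorrect value.
\item For $C=C_{i,v_i}$, key $y_C$ calls both clause agents, and her last partner calls $s'_i$. This makes $D_{i,v_i}$. For $C=C_{i,1-v_i}$, key $y_C$ calls the clause agent of $\neg z$, agent $o_i$ calls the other clause agent, and the two clause agents call each other. This makes $D_{i,1-v_i}$.
\item Fix distinct $a$-keys $y^a,\hat y^a$ and distinct $b$-keys $y^b,\hat y^b$, independently of $e$. Key $\hat y^a$ calls all other $a$-keys, ending with $y^a$. Likewise $\hat y^b$ calls all other $b$-keys, ending with $y^b$. Then $\hat y^a$ calls $\hat y^b$ and all keys that are neither $a$-keys nor $b$-keys. She now has $U$, because the pairs of true literals come with the keys $y_x$ and all other pairs come with the keys $y_C$. She goes on to call $g_1,\dots,g_{2f}$, making $F$. For each $0\leq j<2f$ this leaves behind an agent with $U\cup\{g_1,\dots,g_j\}$.
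\item The agent left behind for $j=2i-2+w$ calls $s_i$ if $w=v_i$, and $o_i$ otherwise. This makes $G_{i,w}$.
\item Each target $Z$ is now the set of names of two agents, and we give each of them one probe $r,r'$ of $Z$. She calls $r$ and then $r'$. Thus $r$ has $Z\cup\{r\}$ and $r'$ has $Z\cup\{r,r'\}$.
\end{enumerate}
There are $h$ calls in steps 1--8, and one call per courier in step 9. No helper receives both values of a secret. The couriers of $D_{i,w}$ and $G_{i,w}$ hold value $w$ of $s_i$, whatever $v_i$ is.

\paragraph*{The observation phase}
This phase does not depend on $e$ and has no errors. It begins with $ab$ and continues in \emph{rounds} of three calls. The round for a probe $r,r'$ is $ar.br'.ab$. The \emph{private round} is $ay^a.by^b.ab$. The order is:
\begin{enumerate}
\item[(i)] the rounds for all $L_\ell$;
\item[(ii)] the private round;
\item[(iii)] the rounds for all $V_x$, all $M_C$ and $F$;
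\item[(iv)] the rounds for all $D_{i,0}$ and $G_{i,0}$;
\item[(v)] the $4f$ rounds for all $D_{i,1}$ and $G_{i,1}$.
\end{enumerate}
This completes $\rho_e$. Its length $N$ is $O(m)$ and independent of $e$.

In the private round $a$ receives the $a$-keys and the sets $P_\ell$ for the true literals $\ell$ of $a$-variables. This message shows her $\alpha$. However, she already had all pairs from (i), so that her only new names are the $a$-keys. The same goes for $b$ and $\beta$. So the names of $a$ and $b$ after each step do not depend on $e$.

\subsection{What the two agents can infer}

We now describe the part of the view that is common to all $\rho_e$.

\begin{definition}[Regular state]
Let $c\in\{a,b\}$. A gossip state of length at least $N$ is \emph{regular for $c$} if its first $N$ steps satisfy the following.
\begin{enumerate}
\item[(R1)] Agent $c$ is in no call, in a call with a helper, or in a call between $a$ and $b$, at the same steps as in the states $\rho_e$.
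\item[(R2)] Each message she receives has the same names as in the states $\rho_e$, except for the helper's message in the private round. There we only require that the names new to her are exactly the $c$-keys.
\item[(R3)] In the rounds for $D_{i,w}$ and $G_{i,w}$, her message from the helper contains value $w$ of $s_i$ and not the other value.
\end{enumerate}
\end{definition}

Regularity for $c$ depends only on the view of $c$. For a state $\rho$ that is regular for both agents, define $e(\rho)=(v,\alpha,\beta)$ as follows. Bit $v_i$ is the initial value of $s_i$. The bit of $\alpha$ for variable $x$ is $1$ iff the helper's message to $a$ in the private round has all names in $P_x$, and similarly for $\beta$. Then $e(\rho_e)=e$.

\begin{proposition}\label{prop.rigid}
If $\rho$ is regular for one of $a,b$, then it is regular for both, and $e(\rho)\in R$. All its errors occur in the first $N$ steps.
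\end{proposition}

\begin{proof}
Let $\rho$ be regular for $c$, and let $c'$ be the other of $a,b$. By (R3), $c$ receives both values of every $s_i$. So there is exactly one error for each $s_i$, within the first $N$ steps, and there is no other error. In particular, names spread by union. We refer to phases and rounds of $\rho$ by their steps in $\rho_e$.

\medskip\noindent\textbf{Step 1: the schedule.}
By (R1) and (R2), just before each of their mutual calls $a$ and $b$ have the same names as in $\rho_e$. So neither is involved in the hidden phase. In each round $c'$ gains a name before the closing call. There is only one step of the round in which $c$ is not involved, so this step is a call between $c'$ and a helper. This gives (R1) for $c'$, and shows that helpers do not call each other in the observation phase.

Each helper met in a round supplies a name that neither $a$ nor $b$ had before that step. Hence she has not met $a$ or $b$ before, and she sends the holding with which she ended the hidden phase. Let $X^a$ and $X^b$ be the names of the helpers met by $a$ and by $b$ in a round. For a probe $r,r'$ of $Z$ we have
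\begin{equation}\label{eq.probe}
r\in X^a,\quad r'\notin X^a,\quad r,r'\in X^b,\quad\text{and}\quad X^a=Z\cup\{r\}\ \text{ or }\ X^b=Z\cup\{r,r'\},
\end{equation}
where the alternative depends on $c$. From now on we consider the calls of the hidden phase.

\medskip\noindent\textbf{Step 2: counting.}
The \emph{core} of an agent is the set of core helpers among her names. Let $\X$ be the family of cores with at least two elements that occur during the hidden phase. The first call producing $X\in\X$ is the \emph{merge} of $X$. The cores of its two participants before that call are the \emph{children} of $X$. They are proper subsets of $X$ with union $X$, and each is a singleton or in $\X$.

By \eqref{eq.probe} every courier makes a call. No call is the first call of two couriers. For then every later set of at least two names would contain both or neither, whereas $a$ gains the couriers' names one at a time. A courier's first call is not a merge, since her core is empty. The length of the hidden phase therefore gives
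\[ |\X|\leq h. \]

For the converse we use the following claim. Let $Z\in\X$ and $Y\subseteq Z$ with $|Y|\geq2$. Let $\Sm$ be a family that contains all singletons, is closed under subsets, and has no member with two elements of $Y$.
\begin{quote}
\emph{Claim.} At least $|Y|-1$ subsets of $Z$ lie in $\X\setminus\Sm$. If there are exactly $|Y|-1$, they are the inner nodes of a binary tree under the child relation, with root $Z$. Its leaves are in $\Sm$, and each has exactly one element of $Y$.
\end{quote}
Indeed, descend from $Z$ through children, stopping at members of $\Sm$. Suppose we visit $j$ sets outside $\Sm$. They have $2j$ child positions, of which at least $j-1$ are filled by the visited sets other than $Z$. So at most $j+1$ are filled by members of $\Sm$, and these cover $Z$. Thus $j+1\geq|Y|$, and equality gives the tree.

The \emph{class} of a block $B$ consists of the members of $\X$ contained in $B$ and in no earlier block. Classes are disjoint. Let $\nu(B)$ be the size of the class of $B$.
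\begin{itemize}
\item Each pair is the intersection of two targets: some $L_\ell$, and some $M_C$ or $D_{i,w}$. Let $o$ be in the pair. The result of her first call lies in the sets that $c$ receives for both targets, and these have no courier in common. So this result is the pair, and the pair has $\nu\geq1$.
\item All targets are in $\X$ by \eqref{eq.probe}. For a target with parts, apply the claim with one element of each part in $Y$, and with $\Sm$ the singletons and the subsets of earlier blocks. For $F$ do the same with $Y$ the keys and the $g_j$. The target $G_{i,w}$ is in its own class. So for every target, $\nu$ is at least its cost.
\item Apply the claim to $D_{i,w}$ once more. This time let $\Sm$ consist of the singletons and the subsets of blocks in the first four rows of the table. Let $Y$ consist of $s_i$, $s'_i$, the key, and one member of each of the three pairs in $D_{i,w}$. This gives $\nu(J_i)+\nu(D_{i,w})\geq5$ for both $w$. As also $\nu(D_{i,w})\geq3$, we get $\nu(J_i)+\nu(D_{i,0})+\nu(D_{i,1})\geq8$, with equality only if the terms are their costs $2,3,3$.
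\end{itemize}
Summing gives $|\X|\geq h$, so that equality holds everywhere. Hence $\X$ is the union of the classes, and every call is a merge or the first call of a courier. The class of a block with parts is the set of inner nodes of a binary tree whose leaves are those parts. (For $J_i$ we can now apply the claim, since $J_i$ is a leaf of the tree of $D_{i,0}$ and so is in $\X$.) The class of $F$ forms a tree with one leaf for each key and each $g_j$. The class of $G_{i,w}$ is $\{G_{i,w}\}$.

\medskip\noindent\textbf{Step 3: the couriers.}
An agent obtains core $X\in\X$ only in the merge of $X$, or as a courier who copies it in her first call. So she has all names in the result of that merge. Every $X\in\X$ is equal to, or a descendant of, some target $Z$. The result of its merge is therefore contained in both sets that $c$ receives for $Z$, and these have no courier in common. Thus \emph{the merges are exactly the calls whose result contains no courier}. Consequently, after her first call, all agents who have the name of a given courier have the same core, and it never changes.

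Consider a probe $r,r'$ of $Z$. By \eqref{eq.probe}, both $X^a$ and $X^b$ have core $Z$, and so $r$ and $r'$ end with core $Z$. The result of the first call of $r$ lies in $X^a\cap X^b\subseteq Z\cup\{r\}$. Her partner therefore has exactly the names $Z$. This partner is one of the two agents in the merge of $Z$, making her next call. The other probe of $Z$ uses the other agent. Neither can take part in a further merge, so
\begin{equation}\label{eq.nochild}
\text{no target is a child.}
\end{equation}
After the merge, the agents with core $Z$ form two groups. Each grows from one of these two agents by first calls of couriers of $Z$, and no call joins the groups. The two helpers met in the round for $r,r'$ are in the group of $r$. So is $r'$, because $r'\in X^b$. The other probe is in the other group. Hence $X^a=Z\cup\{r\}$ and $X^b=Z\cup\{r,r'\}$ both hold. This proves (R2) for $c'$.

\medskip\noindent\textbf{Step 4: the assignment.}
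For a key $y$ let $W_y$ be the leaf of the tree of $F$ that contains $y$. Let $B$ be the unique block before $F$ that contains $y$. The singleton $\{y\}$ is a child in only one merge, namely the first call of $y$, and it is already a leaf of the tree of $B$. So $W_y\neq\{y\}$, and $W_y\neq B$ by \eqref{eq.nochild}. Thus $W_y$ is an inner node of the tree of $B$ other than the root. The remaining leaves of the tree of $F$ are the singletons $\{g_j\}$.

For a variable $x$ it follows that $W_{y_x}=\{y_x\}\cup P_\ell$ for one literal $\ell$ of $x$. Declare this literal true. Now suppose that $W_{y_C}$ misses a pair of the clause $C$. The leaves cover $F$, and the only other leaf that can meet this pair is that of its variable. So
\begin{equation}\label{eq.clause}
\text{if $W_{y_C}$ misses a pair of $C$, then $C$ is satisfied.}
\end{equation}
For ordinary $C$, the node $W_{y_C}\neq M_C$ does miss a pair. Hence all ordinary clauses are satisfied, and $z$ is true.

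In the private round, $X^a$ contains the $a$-keys, no other key and no $s_i$. As there are at least two $a$-keys, its core is in the class of $F$ and is not a target. So $X^a$ has no courier, and is the union of the leaves $W_y$ for the $a$-keys $y$. The same holds for $b$. Therefore the strings $\alpha,\beta$ read from the private round agree with our assignment.

\medskip\noindent\textbf{Step 5: the values.}
Fix $i$, let $v_i$ be the initial value of $s_i$, and let $w=1-v_i$.

In every call at most one participant has the name $s_i$ beforehand. This is clear for first calls of couriers, for the class of $F$, and for blocks with parts, where children are disjoint. One child of a set $G_{i,w'}$ contains two keys. By \eqref{eq.nochild} that child is in the class of $F$, and so lacks $s_i$. Thus a helper other than $s_i$ receives a value of $s_i$ at most once. A helper who ends with the name $s_i$ has a unique \emph{history}: start with her last call, and repeatedly go to the previous call of the participant who brought $s_i$.

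Take a helper met by $c$ in a round for $D_{i,w}$, and one met by $c$ in a round for $G_{i,w}$. From both she receives the incorrect value $w$. As there is only one error for $s_i$, it is in the hidden phase, and both helpers hold $w$. Both histories start with the first call of $s_i$. Let $\kappa$ be their last common call. They leave $\kappa$ through different participants. A single error after $\kappa$ cannot affect both, so both participants hold $w$ after $\kappa$. One of them held it already, so \emph{the error is in a call of the history before $\kappa$}.

The result $X$ of $\kappa$ is contained in the names of both helpers, who have no courier in common. So $\kappa$ is a merge and $s_i\in X\subseteq D_{i,w}$. The call with the error is a merge as well, with a smaller result containing $s_i$. By \eqref{eq.nochild}, $X\neq D_{i,w}$, since the second helper has a larger core.

Suppose $X\subseteq J_i$. The class of $J_i$ has two members, so $X=J_i$, and both agents in the merge of $J_i$ hold $w$. But $J_i$ is a leaf of the tree of $D_{i,v_i}$. So $c$ would receive $w$ in the rounds for $D_{i,v_i}$, contrary to (R3).

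Hence $X$ is an inner node of the tree of $D_{i,w}$, other than the root, and $X\supsetneq J_i$. Let $C=C_{i,w}$. The set $W_{y_C}$ is a node of the same tree and does not contain $s_i$. So it is either contained in $X$ or disjoint from $X$. In the first case $X$ contains $J_i$ and $y_C$, so it misses a pair of $C$, and so does $W_{y_C}$. In the second case $X$ contains a pair of $C$, which $W_{y_C}$ misses. By \eqref{eq.clause}, $C_{i,w}$ is satisfied. As $z$ is true, our assignment gives $x_i$ the value $v_i$.

Finally, all errors are in merges. So the two helpers met in a probe's round, being in the same group, deliver the same values. This gives (R3) for $c'$. The triple $e(\rho)$ is the projection of an assignment satisfying the ordinary clauses, and so is in $R$.
\end{proof}

We may thus simply speak of \emph{regular} states.

\subsection{Repeated calls}

\begin{proof}[Proof of Theorem~\ref{thm.simulation}]
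Call a state \emph{undecided} if neither $a$ nor $b$ knows any $s_i$. The state $\rho_e.(ab)^t$ is tied iff it is undecided.

(1.) Consider $\rho_e$ followed by infinitely many calls $ab$. Number the calls $ab$ as $0,1,2,\dots$, starting with the one that closes the first round of (v). Before each earlier call $ab$, the two agents have received at most one value of each secret, and so have discarded nothing. As long as their mutual messages have been complete in this sense, the set of values that each has received does not depend on $e$.

We show by induction on $j$ that if $e\in R_{j+1}$, then the state just before call $j$ is undecided. Let $e=(v,\alpha,\beta)$ and fix $i$. Choose $e'=(v',\alpha,\beta')\in R_j$ with $v'_i\neq v_i$. Both $e$ and $e'$ are in $R_j$. By induction, in both sequences nothing has been discarded from the messages of calls $0,\dots,j-1$. So $a$ receives the same messages from $b$ in both. Her messages from helpers depend only on $\alpha$. Her views just before call $j$ are therefore equal, and she does not know $s_i$. The argument for $b$ is the same. As $\rho_e.(ab)^t$ is the state just before call $4f+t$, item 1 follows.

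(2.) We show by induction on $t$ that if $\rho$ is regular and undecided, has length $N+t$, and ends with $t$ calls $ab$, then $e(\rho)\in R_{t+1}$. Fix $i$ and $c\in\{a,b\}$. There is $\rho'\sim_c\rho$ with the other initial value of $s_i$. By Proposition~\ref{prop.rigid}, $\rho'$ is regular. It ends with $t$ calls $ab$, and $e(\rho')$ has the same component for $c$ as $e(\rho)$. It remains to show that both triples are in $R_t$.

For $t=0$ this is Proposition~\ref{prop.rigid}. For $t>0$, remove the last call from both states. What remains of $\rho$ is undecided, as knowledge persists. So by (R3), the other agent sends both values of every $s_j$ to $c$ in the last call of $\rho$. Agent $c$ receives the same message in $\rho'$, where the last call has no error. Hence in what remains of $\rho'$ the other agent knows no $s_j$. Neither does $c$, whose view is as in $\rho$. The induction hypothesis now applies to both shortened states.

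(3.) Say $b$ knows $s_i$. In the next call $a$ receives only its correct value. Every state she then considers possible is regular. In such a state the last message had no error, and $b$ had received both values before sending it. Correct values are never discarded, so the value $a$ received is the initial one. Thus she knows $s_i$.
\end{proof}

\section{Results for delay and complexity}

\subsection{Exponential delay}

\begin{theorem}\label{thm.delay}
Let $f=1$ and $k\geq3$. There is a gossip state $\rho$ with $O(k)$ agents, $O(k)$ calls and one error, in which two agents $a,b$ have the same holding, with all names and one conflict, such that:
\begin{enumerate}
\item they still have this holding in $\rho.(ab)^t$ for all $t\leq2^k-6$;
\item in $\rho.(ab)^{2^k}$ both hold exactly the correct values of all secrets.
\end{enumerate}
\end{theorem}
\begin{proof}
Apply Theorem~\ref{thm.simulation} to the middle triple $e$ of Example~\ref{ex.numbers}. If $t\leq2^k-6$, then $e\in R_{t+5}$, so that $\rho_e.(ab)^t$ is tied. As $e\notin R_{2^k}$, the state $\rho_e.(ab)^{2^k-1}$ is not tied, and one of the agents knows $s_1$ there. One call later both do.
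\end{proof}

By Proposition~\ref{prop.upper}, no tied state with $O(k)$ agents and calls gives a finite delay above $2^{O(k\log k)}$.

Stop the sequence of Theorem~\ref{thm.delay} at the first self-correction. None of its repeated calls is redundant, since deleting any one of them changes the final holdings. Also, the holding and the last $2^k-6$ calls of the correcting agent look the same at that step as one step earlier. So no rule that consults only these data agrees with the semantics.

\subsection{Complexity}

Let $\to_1,\dots,\to_f$ be binary relations, given by circuits, on a set of \emph{positions} that are bit strings of equal length. Let $Q_0$ be the set of all positions. Let $Q_{t+1}$ consist of those $p$ such that for every $i$ there is $q\in Q_t$ with $p\to_i q$.

\begin{lemma}\label{lem.game}
One can compute in polynomial time a circuit for a puzzle $R$, and for each position $p$ a triple $e_p\in R$, such that for all $t$: $e_p\in R_{2t}$ iff $p\in Q_t$.
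\end{lemma}
\begin{proof}
Agent $a$ sees a position or $\bot$, and $b$ sees a pair $(q,i)$ or $\bot$. We encode these as strings of a common length. Let $\zero,\one\in\{0,1\}^f$ be the constant vectors and $\one_i$ the $i$th unit vector. The puzzle consists of all triples
\[ (\zero,\bot,\bot),\quad(\one,\bot,\bot),\quad(\zero,p,\bot),\quad(\one,\bot,(q,i)),\quad(\zero,q,(q,i)), \]
and all triples $(\one_i,p,(q,i))$ with $p\to_i q$. Let $e_p=(\zero,p,\bot)$.

Call what an agent sees \emph{open at stage $t$} if every bit of $v$ takes both values among the triples of $R_t$ in which she sees it. Let everything be open at stage $-1$. Then $R_{t+1}$ consists of the triples of $R$ whose last two components are open at stage $t$. For both agents $\bot$ is always open. A position $p$ that is open at stage $t-1$ stays open at stage $t$ iff for each $i$ some $(q,i)$ with $p\to_iq$ is open at stage $t-1$. A pair $(q,i)$ that is open at stage $t-1$ stays open iff $q$ is open at stage $t-1$, because $(\zero,q,(q,i))$ is its only triple with $v_i=0$.

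By induction, the open positions at stages $2t-1$ and $2t$ are $Q_t$ and $Q_{t+1}$ respectively, and at both stages $(q,i)$ is open iff $q\in Q_t$. The lemma follows.
\end{proof}

\begin{theorem}\label{thm.complexity} \
\begin{enumerate}
\item $\Conflict_1$ is \NP-hard and in \PSPACE, and $\Deadlock_1$ is \PSPACE-complete.
\item For each fixed $f\geq2$, $\Conflict_f$ is \PSPACE-complete and $\Deadlock_f$ is \EXPTIME-complete.
\end{enumerate}
\end{theorem}
\begin{proof}
The upper bounds are in Proposition~\ref{prop.upper}. For the lower bounds, take an alternating Turing machine that uses polynomial space, halts on all branches, and has two successors at each non-halting configuration. If $f=1$ we require that it has no universal configurations.

The positions are the configurations. An existential configuration is related to both successors by every $\to_i$. A universal one is related to its first successor by $\to_1$, and to its second by all other $\to_i$. An accepting one is related to itself by every $\to_i$, and a rejecting one to nothing. Let $p$ be the initial configuration, and let all branches have fewer than $T$ steps. If the machine accepts, then $p\in Q_t$ for all $t$. Otherwise $p\notin Q_T$.

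Apply Lemma~\ref{lem.game} and then Theorem~\ref{thm.simulation} with $e=e_p$. If the machine accepts, all states $\rho_e.(ab)^t$ are tied. Otherwise $e\notin R_{2T}$, so that $\rho_e.(ab)^{2T-1}$ is not tied. Agent $a$ then knows some $s_i$ in $\rho_e.(ab)^{2T}$, and has fewer than $f$ conflicts there.

So $\rho_e$ gives a reduction to $\Deadlock_f$. If $T$ is polynomial, $\rho_e.(ab)^{2T}$ gives a reduction to $\Conflict_f$. For $f=1$ this covers polynomial space and nondeterministic polynomial time, respectively. For $f\geq2$ it covers alternating polynomial space, which is \EXPTIME, and alternating polynomial time, which is \PSPACE\ \cite{cks}.
\end{proof}

\section{Discussion and conclusion}

\subsection{Scope and open questions}

\paragraph*{Schedules and weaker rules}
The delay in Theorem~\ref{thm.delay} is for one particular schedule. A single call from $a$ to $s_1$ would resolve her conflict, so there is no clash with eventual correction under fair scheduling. Likewise, Theorem~\ref{thm.complexity} concerns discarding a value \emph{exactly} when it is known to be wrong. Sound rules that discard later can be cheap, such as waiting for $f+1$ equal values from the owner of a secret.

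\paragraph*{Asynchrony}
Proposition~\ref{prop.rigid} depends on the clock, which limits the number of hidden calls. We have shown that the cubic bound hoped for in \cite{source} has no synchronous counterpart. We have not settled the asynchronous question itself.

\paragraph*{Remaining gaps}
We do not know the exact complexity of $\Conflict_1$, as our simulation of universal branching needs two conflicts. The longest finite delay after $O(k)$ calls among $O(k)$ agents lies between $2^{\Omega(k)}$ and $2^{O(k\log k)}$.

\subsection{Conclusion}

In synchronous self-correcting gossip, an agent who keeps a conflict thereby announces her ignorance. One transmission error is enough to let these announcements drive an arbitrary polynomial-space computation, and two are enough for exponential time. Unless $\textsf{P}=\NP$, a polynomial-time protocol that never discards a correct value must therefore depart from the knowledge-based rule on some call sequences.

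\end{document}
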